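# On the Limits of Decentralized Tracking with ADMM for Gaussian Autoregressive Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the mean square deviation of decentralized ADMM, run at one iteration per sample, on least squares problems whose data entries are independent stationary Gaussian AR(1) processes with unit variance and innovation variance $\epsilon\to0$. Fix a connected network holding $d$ more measurements than unknowns. For a fixed step-size, the deviation has order $\epsilon^{(d-1)/4}$ if $2\le d\le4$, order $\epsilon\log(1/\epsilon)$ if $d=5$, and order $\epsilon$ if $d\ge6$. We also find the best order over all decentralized algorithms. ADMM attains it for $d\ge6$. For $2\le d\le5$ it does not attain it with any time-invariant step-size, even one tuned to $\epsilon$. For $d\in\{0,1\}$, every decentralized algorithm has infinite mean square deviation.

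## I. Introduction

We study the alternating direction method of multipliers (ADMM), run at one iteration per time step $k$, on the problem

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n\tfrac12\|H_i(k)x-y_i(k)\|^2. \tag{1}$$

Node $i$ of a network observes $H_i(k)$ and $y_i(k)$, which follow a Gaussian autoregressive (AR) process. The network holds $N\ge p$ scalar measurements in total, and we call $d=N-p$ the *surplus*.

Most tracking guarantees bound the error by a multiple of the drift of the solution. Ling and Ribeiro [2] do so for ADMM under uniform curvature bounds. Madden, Becker and Dall'Anese [3] give upper and lower bounds for centralized first order methods with a uniform condition number. Later work treats ADMM with a uniform metric subregularity constant [4] and noisy affine iterations with a uniform contraction factor [5]. Adaptive filtering analyses [6], [7] allow singular regressors, but their target is an external parameter, which stays well behaved when curvature is lost.

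Maros and Jaldén [1] observed that Gaussian AR data in (1) admit no uniform bound on either curvature or drift. Motivated by this example, they proved that ADMM has bounded mean square deviation for objectives driven by a geometrically ergodic Markov chain. For (1), their assumptions require at least $p$ measurements at every node, and their fourth moment condition requires $d\ge4$ (Section III-B). They do not determine how the deviation depends on the speed of the process.

We settle this dependence for their example, on every connected network and for every allocation of at least one measurement per node. With unit variance data and innovation variance $\epsilon\to0$, the mean square deviation has the following orders.

| Surplus $d$ | $0,1$ | $2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|---|
| ADMM, fixed step-size | $\infty$ | $\epsilon^{1/4}$ | $\epsilon^{1/2}$ | $\epsilon^{3/4}$ | $\epsilon\log\frac1\epsilon$ | $\epsilon$ |
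| Best decentralized algorithm | $\infty$ | $\epsilon^{1/2}$ | $\epsilon\log\frac1\epsilon$ | $\epsilon$ | $\epsilon$ | $\epsilon$ |

The second row is also the order of the mean square drift. Thus the tracking guarantee of [1] extends down to $d=2$ and no further. It can be sharpened to a bound proportional to the drift exactly when $d\ge6$.

The exponents have a simple heuristic explanation. When the stacked measurement matrix has smallest singular value $\sigma$, the minimizer moves with variance $\epsilon\sigma^{-4}$ per step and ADMM lags by $\sigma^{-2}$ steps. The squared error is then $\epsilon\sigma^{-6}$, until it saturates at $\sigma^{-2}$. Values below $\sigma$ occur with probability of order $\sigma^{d+1}$. The proof must handle the dependence between large drift and weak contraction. We do so by reversing time, which turns the error into a martingale plus a controlled remainder.

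Section II introduces the model. Section III states the theorems and derives them from supporting lemmas, which are proved in the appendices. Section IV concludes.

## II. Problem Formulation

Node $i$ holds $N_i\ge1$ rows. Stack all the data as $\Theta_k=[H(k),y(k)]\in\mathbb R^{N\times(p+1)}$.

**Assumption 1 (Data).** The process $\{\Theta_k\}_{k\in\mathbb Z}$ is stationary and satisfies

$$\Theta_k=\sqrt{1-\epsilon}\,\Theta_{k-1}+\sqrt\epsilon\,W_k,$$

where the innovations $W_k$ are independent standard Gaussian matrices.

The stationary law $\pi$ is standard Gaussian, and the process is reversible. The recursion simulated in [1] has a different stationary variance. Rescaling the data amounts to rescaling the step-size.

For $\theta=[H,y]$, let $\sigma$ be the smallest singular value of $H$. It is almost surely positive, and the minimizer is $x^\star(\theta)=(H^TH)^{-1}H^Ty$.

**Assumption 2 (Network).** The graph is undirected and connected, with $n\ge2$ nodes and $m$ directed edges.

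For $x=(x_1,\dots,x_n)$ and each directed edge $(i,j)$, set $(E_ox)_{ij}=x_i-x_j$ and $(E_ux)_{ij}=x_i+x_j$. The matrix $D=\frac12(E_o^TE_o+E_u^TE_u)$ is diagonal and positive definite. Let $\bar H=\operatorname{blkdiag}(H_1,\dots,H_n)$.

We use Algorithm 1 of [1] in the reduced form of [8]. With step-size $\rho>0$, one iteration maps $u=(z,\alpha)$ to $u^+=T_\theta u$ through

$$\begin{aligned}x^+&=(\bar H^T\bar H+\rho D)^{-1}(\bar H^Ty-E_o^T\alpha+\rho E_u^Tz),\\ z^+&=\tfrac12E_ux^+,\qquad \alpha^+=\alpha+\tfrac\rho2E_ox^+.\end{aligned}\tag{2}$$

The iterates are $u(k)=T_{\Theta_k}u(k-1)$, with node estimates $x(k)$. Equation (2) implies

$$\bar H^T(\bar Hx^+-y)+E_o^T\alpha^++\rho E_u^T(z^+-z)=0. \tag{3}$$

The iteration preserves $\mathcal U=\mathbb R^{mp}\times\operatorname{range}E_o$. On this space we use both the Euclidean norm and $\|u\|_G^2=\rho\|z\|^2+\|\alpha\|^2/\rho$.

Write $\mathbf 1a$ for stacked copies of $a\in\mathbb R^p$, and let $J$ be the pseudoinverse of $E_o^T$. Define

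$$U(a,\theta)=\big(\mathbf 1a,\ -J\bar H^T(\bar H\mathbf 1a-y)\big)\in\mathcal U.$$

The optimal primal-dual pair is $u^\star(\theta)=U(x^\star(\theta),\theta)$.

**Assumption 3 (Initialization).** The vector $u(0)\in\mathcal U$ is a function of $\Theta_0$. Either $u(0)$ or $u(0)-u^\star(\Theta_0)$ is square integrable.

This covers both a start from zero and the warm start of [1]. We measure performance by

$$\mathcal E_x=\limsup_{k\to\infty}\mathbb E\|x(k)-\mathbf 1x^\star(\Theta_k)\|^2,\qquad \mathcal E_u=\limsup_{k\to\infty}\mathbb E\|u(k)-u^\star(\Theta_k)\|^2.$$

**Definition 1.** An algorithm is *decentralized* if the estimate $x_i(k)$ depends only on node $i$'s current data, on $\{\Theta_j\}_{j<k}$, and on independent randomness.

This includes ADMM and places no limit on memory, computation or message size.

Throughout, $\epsilon$ is sufficiently small. Positive constants $c,C$, including those implicit in $\asymp$, depend only on the graph, $p$ and the $N_i$. When we call $\rho$ *fixed*, the constants and the threshold on $\epsilon$ may also depend on a compact subinterval of $(0,\infty)$ containing $\rho$. Data matrices carry the Frobenius norm, and $\langle A\rangle=1+\|A\|$. We write $F\preceq F'$ if $F(\theta)\le C\langle\theta\rangle^CF'(\theta)$.

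## III. Main Results and Proof

For $a\in\{2,4\}$ and $d\ge2$, let

$$\psi_a(\epsilon)=\begin{cases}\epsilon^{(d-1)/a},&d<a+1,\\ \epsilon\log(1/\epsilon),&d=a+1,\\ \epsilon,&d>a+1.\end{cases}$$

**Theorem 1.** Under Assumptions 1–3, with $d\ge2$ and $\rho$ fixed, ADMM satisfies

$$\mathcal E_x\asymp\mathcal E_u\asymp\psi_4(\epsilon).$$

**Theorem 2.** Under Assumptions 1 and 2, every decentralized algorithm has $\mathcal E_x=\infty$ if $d\in\{0,1\}$, and $\mathcal E_x\ge c\psi_2(\epsilon)$ if $d\ge2$. For $d\ge2$, some decentralized algorithm achieves $\mathcal E_x\le C\psi_2(\epsilon)$ while broadcasting only $p$ real numbers per node and step, as ADMM does.

**Theorem 3.** Under Assumptions 1–3, ADMM satisfies

$$\inf_{\rho>0}\mathcal E_x\ \ge\ c\begin{cases}\epsilon^{7/16},&d=2,\\ \epsilon^{3/4},&d=3,\\ \epsilon^{9/10},&d=4.\end{cases}$$

For $d=5$, we have $\inf_{\rho>0}\mathcal E_x/\epsilon\to\infty$ as $\epsilon\to0$. Consequently, for $d\ge2$, ADMM with its best time-invariant step-size has optimal order if and only if $d\ge6$.

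We do not claim that the exponents in Theorem 3 are sharp.

### A. Proof of Theorem 1

The first lemma adapts the energy argument of [8]. It uses only the curvature of the sum of the objectives, which is known to suffice for static linear convergence [9].

**Lemma 1.** There is $c_0>0$, independent of $\rho$, such that

$$\kappa(H)=c_0\langle H\rangle^{-2}\Big(\frac{1+\rho}{\sigma^2}+\frac1\rho\Big)^{-1}$$

is at most $1/4$ and, for all $u\in\mathcal U$,

$$\|T_\theta u\|_G^2\le(1-\kappa)^2\big(\|u\|_G^2+\|y\|^2\big). \tag{4}$$

For fixed $\rho$ and every $a\in\mathbb R^p$,

$$\|T_\theta U(a,\theta)-U(a,\theta)\|\le C\|H^T(Ha-y)\|. \tag{5}$$

In particular, $T_\theta u=M(H)u+T_\theta0$, where $\|M\|_G\le1-\kappa$ on $\mathcal U$ and $\|T_\theta0\|_G\le\|y\|$.

Next we collect variants of standard Gaussian estimates (cf. [10], [11]). Let

$$\mathcal K=\{\theta:\ \sigma>0,\ \|\theta\|^2\le p+6,\ \|y-Hx^\star\|\ge1\}.$$

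**Lemma 2.** Let $d\ge2$.

(a) For $0<t\le1$, we have $\pi(\mathcal K\cap\{\sigma\le t\})\asymp t^{d+1}$.

(b) For $q\ge0$ and nonincreasing $\phi\ge0$, we have $\mathbb E[\langle\Theta_0\rangle^q\phi(\sigma)]\le C_q\int_0^1\phi(t)t^d\,dt$.

(c) Let $B=A+\sqrt\nu W\in\mathbb R^{N\times p}$, with $A$ deterministic, $W$ standard Gaussian and $0<\nu\le1$. Then

$$\mathbb E\big[(\langle B\rangle/\sigma(B))^{5/2}\big]\le C\langle A\rangle^{5/2}(\sigma(A)^2+\nu)^{-5/4}.$$

We now iterate backwards in time, a classical device for random recursions [12]. By reversibility, $\Xi_t=\Theta_{-t}$ also satisfies Assumption 1, with its own innovations $W'_t$. A subscript $t$ on a function of $\theta$ denotes evaluation at $\Xi_t$, and $\mathbb E_\theta$ denotes conditioning on $\Xi_0=\theta$. Set

$$\Phi_t=M_0\cdots M_{t-1},\qquad \Pi_t=\prod_{j=0}^{t-1}(1-\kappa_j),\qquad w(H)=\mathbb E_\theta\sum_{t\ge0}\prod_{j=1}^t(1-\kappa_j).$$

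Then $\|\Phi_t\|_G\le\Pi_t$. The function $w$ bounds how long ADMM remembers an error. It stays bounded as $\sigma\to0$, because the data diffuse away from singular matrices.

**Lemma 3.** For $d\ge2$ and all $\rho>0$, we have $w(H)\le C\langle H\rangle^{5/2}t_0$, where

$$t_0=\frac{1+\rho}{\sigma^2+\sqrt{\epsilon(1+\rho)}}+1+\rho+\frac1\rho.$$

For any function $F\ge0$ of $\theta$,

$$\sum_{t\ge0}\mathbb E[\Pi_tF_t]=\mathbb E[wF],\qquad \mathbb E\Big(\sum_{t\ge0}\Pi_tF_t\Big)^2\le\mathbb E[wF^2/\kappa]. \tag{6}$$

The identity follows by reversing $(\Xi_0,\dots,\Xi_t)$ in each term. The inequality then follows from Cauchy–Schwarz and the telescoping bound $\sum_t\Pi_t\kappa_t\le1$.

By (6) and Lemmas 2 and 3, the series $\sum_t\Phi_tT_{\Xi_t}0$ converges almost surely and in $L^2$. Its time shifts form a stationary ADMM trajectory $\tilde u(k)$. Lemma 2(b) gives $u^\star\in L^2$, so $u(0)\in L^2$. Moreover,

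$$\|u(k)-\tilde u(k)\|_G\le\|u(0)-\tilde u(0)\|_G\prod_{j=1}^k\big(1-\kappa(H(j))\big).$$

The product tends to zero almost surely because $w<\infty$. Dominated convergence gives convergence in $L^2$, and (2) gives the same for $x(k)$. We therefore work with the stationary trajectory from now on.

*A lower bound for every step-size.* Let $\mathcal E_z=\mathbb E\|z(0)-\mathbf 1x^\star(\Theta_0)\|^2$. Then $\mathcal E_z\le\mathcal E_u$ and $\mathcal E_z\le C\mathcal E_x$.

Iterating (4) gives $\|u(0)\|_G^2\le\sum_t\Pi_{t+1}\|y(-t)\|^2$, since the boundary term tends to zero in probability. The processes $H$ and $y$ are independent, so

$$\mathbb E[\|z(0)\|^2\mid H(0)=H]\le\frac{Nw(H)}\rho\le C\langle H\rangle^{5/2}\Lambda,\qquad \Lambda=\frac1\rho\sqrt{\frac{1+\rho}\epsilon}+1+\frac1{\rho^2}.$$

In contrast, $\mathbb E[\|x^\star\|^2\mid H]=\operatorname{tr}(H^TH)^{-1}\ge\sigma^{-2}$. Suppose $\|H\|^2\le p+6$ and $\sigma\le c\Lambda^{-1/2}$, with $c$ small. By the triangle inequality, the conditional mean square error is then at least $\sigma^{-2}/4$. Lemma 2(a) yields

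$$\mathcal E_z\ge c\Lambda^{-(d-1)/2}\qquad\text{for all }\rho>0. \tag{7}$$

For fixed $\rho$ we have $\Lambda\asymp\epsilon^{-1/2}$. This proves the lower bound of Theorem 1 for $2\le d\le4$.

*The upper bound.* We compare ADMM with a smoothed solution. For $\sqrt\epsilon\le\tau\le1$, put $Q=H^TH$ and

$$x^\tau=(Q^2+\tau^4I)^{-1}QH^Ty,\qquad v(\theta)=U(x^\tau,\theta),\qquad s=\sqrt{\sigma^2+\tau^2}.$$

Let $\partial$ denote differentiation in $\theta$.

**Lemma 4.** Uniformly in $\tau$,

$$\|\partial^jv\|\preceq s^{-1-j}\quad(j=0,1,2),\qquad \|v-u^\star\|\preceq\tau^4\sigma^{-1}s^{-4}, \tag{8}$$

$$\big(\mathbb E_\theta\|v_1-v_0-\sqrt\epsilon\,\partial v(\theta)W'_1\|^2\big)^{1/2}\preceq\epsilon s^{-3}. \tag{9}$$

For fixed $\rho$, the residual $r=T_\theta v-v$ satisfies $\|r\|\preceq\tau^4s^{-3}$.

Write $v_{t+1}-v_t=b_t+\xi_{t+1}$, where $b(\theta)=\mathbb E_\theta[v_1-v_0]$. Lemma 4 implies

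$$\|b\|\preceq\epsilon s^{-3},\qquad \mathbb E_\theta\|\xi_1\|^2\le\mathbb E_\theta\|v_1-v_0\|^2\preceq\epsilon s^{-4}. \tag{10}$$

First take $\tau=\sqrt\epsilon$. Both $\epsilon s^{-4}$ and $\tau^8\sigma^{-2}s^{-8}$ are at most $\epsilon\sigma^{-2}s^{-2}$. Hence (8), (10) and Lemma 2(b) give

$$\mathbb E\|u^\star(\Theta_1)-u^\star(\Theta_0)\|^2\le C\epsilon\int_0^1\frac{t^{d-2}}{t^2+\epsilon}\,dt\asymp\psi_2(\epsilon). \tag{11}$$

For the rest of this subsection, fix $\rho$ and take $\tau=\epsilon^{1/4}$. Then $w\preceq s^{-2}$, $1/\kappa\preceq\sigma^{-2}$ and $\|r\|\preceq\epsilon s^{-3}$. Since $T_\theta$ is affine,

$$u(-t)-v_t=r_t+M_t(v_{t+1}-v_t)+M_t\big(u(-t-1)-v_{t+1}\big).$$

We iterate this identity, and the boundary term again vanishes in probability. The result is $u(0)-u^\star(\Theta_0)=S+Y$, where

$$S=\sum_{t\ge0}\Phi_{t+1}\xi_{t+1},\qquad Y=v_0-u_0^\star+\sum_{t\ge0}\Phi_t(M_tb_t+r_t).$$

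The matrix $\Phi_{t+1}$ depends only on $\Xi_0,\dots,\Xi_t$. The terms of $S$ are therefore martingale differences, and hence orthogonal. Using (6), (8), (10) and Lemma 2(b), we obtain

$$\mathbb E\|S\|^2\le C\epsilon\int_0^1\frac{t^d\,dt}{(t^2+\sqrt\epsilon)^3}\asymp\psi_4(\epsilon), \tag{12}$$

$$\mathbb E\|Y\|^2\le C\epsilon^2\int_0^1\frac{t^{d-2}\,dt}{(t^2+\sqrt\epsilon)^4}\le C\epsilon^{(\min\{d,6\}-1)/4}. \tag{13}$$

Thus $\mathcal E_u\le C\psi_4$. By (2),

$$\|x(k)-\mathbf 1x^\star(\Theta_k)\|\le C\|u(k-1)-u^\star(\Theta_k)\|.$$

Together with (11), this gives $\mathcal E_x\le C(\mathcal E_u+\psi_2)\le C\psi_4$.

*The lower bound for $d\ge5$.* In this range, (13) is $o(\psi_4)$. It therefore suffices to bound $\mathbb E\|P_zS\|^2$ from below, where $P_z(z,\alpha)=z$.

**Lemma 5.** For fixed $\rho$ and $\tau=\epsilon^{1/4}$, there is $\sigma_0\in(0,1)$ such that every $\theta\in\mathcal K$ with $\epsilon^{1/20}\le\sigma\le\sigma_0$ satisfies

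$$\sum_{t\ge0}\mathbb E_\theta\|P_z\Phi_{t+1}\xi_{t+1}\|^2\ge c\epsilon\sigma^{-6}.$$

By Lemma 2(a), there is $\gamma\in(0,1)$ such that $\pi(\mathcal K\cap\{\gamma t<\sigma\le t\})\ge ct^{d+1}$ for $t\le1$. Take $t=\sigma_0\gamma^j$, for those $j\ge0$ with $\gamma t\ge\epsilon^{1/20}$. By orthogonality and Lemma 5, each of these disjoint sets contributes at least $c\epsilon t^{d-5}$ to $\mathbb E\|P_zS\|^2$.

For $d\ge6$, the first set gives $c\epsilon$. For $d=5$, each of the $\asymp\log(1/\epsilon)$ sets gives $c\epsilon$. Hence $\mathcal E_z\ge c\psi_4$. ∎

### B. Proof of Theorem 2

Fix a node, a time $k$, and a row $l$ held by another node. Let $\hat x$ be the first node's estimate, and put $\Theta=\Theta_k$. Form $\Theta'$ by independently resampling the time-$k$ innovation of the entry $(l,1)$ of $H$. The pairs $(\hat x,\Theta)$ and $(\hat x,\Theta')$ have the same law, so

$$4\,\mathbb E\|\hat x-x^\star(\Theta)\|^2\ge\mathbb E\|x^\star(\Theta)-x^\star(\Theta')\|^2. \tag{14}$$

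Let $h$ be the first column of $H$. Let $P$ be the projector onto the orthogonal complement of the other columns, which has rank $d+1$. With $\tilde h=Ph$, the first coordinate of $x^\star$ is $\tilde h^Ty/\|\tilde h\|^2$.

Resampling replaces $\tilde h$ by $\tilde h'=\tilde h+\Delta P\mathbf e_l$. Given $H$, the increment $\Delta$ has law $\mathcal N(-\epsilon h_l,\epsilon(2-\epsilon))$. Averaged over $y$, the squared change in the first coordinate is

$$\left\|\frac{\tilde h}{\|\tilde h\|^2}-\frac{\tilde h'}{\|\tilde h'\|^2}\right\|^2=\frac{\Delta^2\|P\mathbf e_l\|^2}{\|\tilde h\|^2\|\tilde h'\|^2}.$$

Restrict to $\|\tilde h\|\le1$ and $\|h-\tilde h\|\le1$. Then $\sqrt\epsilon\le|\Delta|\le2\sqrt\epsilon$ with conditional probability at least $c$, and on that event $\|\tilde h'\|^2\le8(\|\tilde h\|^2+\epsilon)$.

Given the other columns, $\tilde h$ and $h-\tilde h$ are independent standard Gaussians in dimensions $d+1$ and $p-1$. Also, $\mathbb E\|P\mathbf e_l\|^2=(d+1)/N$. The right side of (14) is therefore at least

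$$c\epsilon\int_0^1\frac{t^{d-2}}{t^2+\epsilon}\,dt.$$

This is infinite for $d\le1$ and has order $\psi_2$ otherwise.

For the upper bound, choose $L$ large enough that one snapshot $\Theta_k$ can be relayed to all nodes in $L$ steps using messages of $p$ reals. The number $L$ does not depend on $\epsilon$. Relay a new snapshot every $L$ steps, and let each node output the minimizer of the last complete one. That snapshot is at most $2L$ steps old, so (11) gives $\mathcal E_x\le CL^2\psi_2$. ∎

Taking $\hat x=x^\star(\Theta_{k-1})$ and using (11) shows that the mean square drift has order $\psi_2$. With fourth powers, the same argument produces the integral $\int_0^1t^{d-4}(t^2+\epsilon)^{-2}dt$. The fourth moment assumption of [1] therefore fails for $d\le3$.

### C. Proof of Theorem 3

The bound (7) weakens as $\rho$ decreases. However, a small step-size prevents the multipliers from following the optimal local gradients.

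**Lemma 6.** For $d\ge2$ and $0<\rho\le1$, ADMM satisfies $\mathcal E_x\ge c\min\{1,\epsilon/\rho\}$. If $d=2$, it also satisfies $\mathcal E_x\ge c\epsilon(\rho+\sqrt\epsilon)^{-3/2}$.

For $d=2,3,4$, set $\rho_*=\epsilon^{3/8},\epsilon^{1/4},\epsilon^{1/10}$, respectively. If $\rho\le\rho_*$, Lemma 6 gives the stated bounds. If $\rho\ge\rho_*$, then $\Lambda\le C/(\rho_*\sqrt\epsilon)$, because $\Lambda$ decreases in $\rho$. Equation (7) then gives $\mathcal E_x\ge c(\rho_*^2\epsilon)^{(d-1)/4}$, which has the same three exponents.

For $d=5$ and $\rho\ge1$, (7) gives $\mathcal E_x\ge c\min\{1,\epsilon\rho\}$. Fix $K>1$. For small $\epsilon$, this bound and Lemma 6 show that $\mathcal E_x/\epsilon\ge cK$ whenever $\rho\notin[1/K,K]$, with $c$ independent of $K$. On $[1/K,K]$, Theorem 1 gives $\mathcal E_x/\epsilon\ge c_K\log(1/\epsilon)$. Letting $\epsilon\to0$ and then $K\to\infty$ proves the claim for $d=5$.

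The final assertion follows by comparison with Theorems 1 and 2. ∎

## IV. Conclusion and Further Work

For the Gaussian AR model of Assumption 1, two surplus measurements are necessary and sufficient for decentralized mean square tracking. ADMM needs six to track at the optimal order, whatever time-invariant step-size is used. The exact order under the best step-size remains open for $2\le d\le5$. It would also be useful to know whether a step-size that responds to the observed curvature can close the gap.

## Appendix A: Proof of Lemma 1

Multiplying (3) by $(x^+)^T$ and using (2) gives

$$\|u\|_G^2-\|u^+\|_G^2=\|u^+-u\|_G^2+\|\bar Hx^+\|^2-y^T\bar Hx^+.$$

Put $V=\|u^+-u\|_G^2+\|\bar Hx^+\|^2+\|y\|^2$. Then

$$\|u^+\|_G^2+V/2\le\|u\|_G^2+\|y\|^2. \tag{15}$$

Decompose $x^+=\mathbf 1a+x_\perp$ orthogonally. Connectivity gives $\|x_\perp\|^2\le C\|E_ox^+\|^2\le CV/\rho$. Moreover, $\sigma\|a\|\le\|\bar Hx^+\|+\|H\|\|x_\perp\|$. Hence

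$$\rho\|z^+\|^2\le CV\big(1+(\rho+\|H\|^2)\sigma^{-2}\big).$$

Since $\alpha^+\in\operatorname{range}E_o$, equation (3) gives

$$\|\alpha^+\|^2/\rho\le C\|E_o^T\alpha^+\|^2/\rho\le CV(1+\|H\|^2/\rho).$$

As $\sigma\le\langle H\rangle$, a sufficiently small $c_0$ ensures both $\kappa\le1/4$ and $8\kappa\|u^+\|_G^2\le V$. Now (4) follows from (15) and $(1+4\kappa)^{-1}\le(1-\kappa)^2$.

For (5), note that $E_o^TJ$ is the orthogonal projector onto vectors whose blocks sum to zero, and that $E_u^T\mathbf 1a=D\mathbf 1a$. Starting (2) from $U(a,\theta)$ therefore gives

$$(\bar H^T\bar H+\rho D)(x^+-\mathbf 1a)=-\tfrac1n\mathbf 1H^T(Ha-y).$$

The changes in $z$ and $\alpha$ are $\frac12E_u(x^+-\mathbf 1a)$ and $\frac\rho2E_o(x^+-\mathbf 1a)$. This proves (5). ∎

## Appendix B: Proof of Lemmas 2 and 3

*Lemma 2.* Let $\delta_j$ be the distance of column $j$ of $B=A+\sqrt\nu W$ from the span of the other columns. Then

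$$\sigma(B)^{-2}\le\operatorname{tr}(B^TB)^{-1}=\sum_j\delta_j^{-2}.$$

Given the other columns, $\delta_j$ is the norm of a $(d+1)$-dimensional Gaussian with covariance $\nu I$. Bounding its density and taking a union bound gives

$$\mathbb P(\sigma(B)\le t)\le C(t/\sqrt\nu)^{d+1}. \tag{16}$$

This proves the upper bound in (a).

For the lower bound, require columns $2,\dots,p$ of $H$ to have norm at most $1$. Require the components of the first column along and orthogonal to their span to have norms at most $1$ and $t$, respectively. Finally, require the component of $y$ in $\operatorname{range}H$ to have norm at most $1$, and its orthogonal component to have norm in $[1,2]$. This event has probability at least $ct^{d+1}$ and lies almost surely in $\mathcal K\cap\{\sigma\le t\}$.

For (b), the standard Gaussian density times $\langle\theta\rangle^q$ is at most $C_q$ times the $\mathcal N(0,4I)$ density. Thus

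$$\mathbb E[\langle\Theta_0\rangle^q;\ \sigma\le t]\le C_q\min\{1,t\}^{d+1}.$$

Integrating over the superlevel sets of $\phi$ proves (b).

For (c), Hölder's inequality reduces the claim to

$$\mathbb E\,\sigma(B)^{-q}\le C_q(\sigma(A)^2+\nu)^{-q/2},\qquad 0<q<3.$$

Equation (16) gives $\mathbb E\,\sigma(B)^{-q}\le C_q\nu^{-q/2}$, which suffices when $\sigma(A)^2\le\nu$.

Otherwise, $\sigma(B)\ge\sigma(A)/2$ outside the event $\Omega=\{\|W\|>\sigma(A)/(2\sqrt\nu)\}$. For $q<q'<3$, Hölder's inequality and the Gaussian tail bound give

$$\mathbb E[\sigma(B)^{-q};\Omega]\le C_q\nu^{-q/2}\,\mathbb P(\Omega)^{1-q/q'}\le C_q\sigma(A)^{-q}.\qquad∎$$

*Lemma 3.* For $t\ge1$, let $I$ be the set of integers in $[t/2,t]$. The bound $e^{-x}\le Cx^{-5/4}$ and Jensen's inequality give

$$\prod_{j=1}^t(1-\kappa_j)\le C\Big(\sum_{j\in I}\kappa_j\Big)^{-5/4}\le\frac{Ct^{-5/4}}{|I|}\sum_{j\in I}\kappa_j^{-5/4}. \tag{17}$$

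Given $\Xi_0=\theta$, the matrix part of $\Xi_j$ has the law of $\sqrt{1-\nu}H+\sqrt\nu W$, where $\nu=1-(1-\epsilon)^j$. For $j\in I$ we have $(1-\nu)\sigma^2+\nu\ge c\min\{1,\sigma^2+\epsilon t\}$. Lemma 2(c) therefore gives

$$\mathbb E_\theta\kappa_j^{-5/4}\le C\langle H\rangle^{5/2}\left(\frac{1+\rho}{\min\{1,\sigma^2+\epsilon t\}}+\frac1\rho\right)^{5/4}.$$

Put $\beta=\sqrt{\epsilon(1+\rho)}$. For $t\ge t_0$,

$$\sigma^2+\epsilon t\ge\sigma^2+\frac{\beta^2}{\sigma^2+\beta}\ge\frac{\sigma^2+\beta}2.$$

The expectation of (17) is then at most $C\langle H\rangle^{5/2}(t_0/t)^{5/4}$. Bounding the terms with $t<t_0$ by $1$ and summing proves the lemma. ∎

## Appendix C: Proof of Lemmas 4 and 5

*Lemma 4.* With $R=(Q+\mathrm i\tau^2I)^{-1}$, we have $x^\tau=\operatorname{Re}(RH^Ty)$. The singular value decomposition gives

$$\|R\|\le Cs^{-2},\qquad\|RH^T\|+\|HR\|\le Cs^{-1},\qquad\|HRH^T\|\le C.$$

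In a direction $\dot H$, the derivatives are

$$\begin{aligned}\partial R&=-R\dot H^T(HR)-(RH^T)\dot HR,\\ \partial(RH^T)&=R\dot H^T(I-HRH^T)-(RH^T)\dot H(RH^T),\\ \partial(HRH^T)&=(I-HRH^T)\dot H(RH^T)+(HR)\dot H^T(I-HRH^T),\end{aligned}$$

and $HR=(RH^T)^T$. Each differentiation thus costs one factor $s^{-1}$. The map $U$ is affine in its first argument with polynomial coefficients, and $s\le\langle\theta\rangle$. This proves the derivative bounds in (8).

The remaining bound in (8) and, through (5), the bound on $r$ follow from

$$x^\star-x^\tau=\tau^4(Q^2+\tau^4I)^{-1}x^\star,\qquad H^T(Hx^\tau-y)=-\tau^4(Q^2+\tau^4I)^{-1}H^Ty.$$

For (9), write $\Xi_1-\theta=\sqrt\epsilon W'_1+O(\epsilon\|\theta\|)$. The function $s$ is $1$-Lipschitz and at least $\sqrt\epsilon$. Hence every $\theta'$ on the segment from $\theta$ to $\Xi_1$ satisfies

$$s(\theta')^{-1}\le s(\theta)^{-1}(1+\|\theta\|+\|W'_1\|).$$

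Taylor's theorem, (8) and the finiteness of Gaussian moments give (9). ∎

*Lemma 5.* We first freeze the data at $\theta$ and write $M=M(H)$. Let $a$ be a unit vector with $Qa=\sigma^2a$, and let $e=y-Hx^\star$. Consider the unit direction $\dot\theta=[ea^T/\|e\|,\,0]$.

Since $H^Te=0$, the derivative of $Q$ in this direction vanishes. Therefore

$$\partial x^\tau\,\dot\theta=\lambda a,\qquad \lambda=\frac{\sigma^2\|e\|}{\sigma^4+\epsilon}\ge\frac1{2\sigma^2}.$$

Using $\|x^\tau\|\le C/\sigma$, we obtain

$$\partial v(\theta)\dot\theta=\lambda\varphi+O(\sigma^{-1}),\qquad\varphi=U(a,[H,0]).$$

We have $\|P_z\varphi\|\ge1$, and (5) with $y=0$ gives $\|M\varphi-\varphi\|\le C\sigma^2$. Choose $\ell=\lfloor c_1\sigma^{-2}\rfloor$, with $c_1\le1$ small. Because $M$ is nonexpansive in the $G$-norm, $\|M^{t+1}\varphi-\varphi\|\le1/2$ for $t<\ell$. Taking $\sigma_0$ small gives $\ell\ge c\sigma^{-2}$ and

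$$\|P_zM^{t+1}\partial v(\theta)\dot\theta\|\ge\sigma^{-2}/8,\qquad t<\ell. \tag{18}$$

Now let the data move. For $t<\ell$, define $\Omega_t=\{\max_{j\le t}\|\Xi_j-\theta\|\le\epsilon^{1/3}\}$. We have

$$\mathbb E_\theta\sum_{j<\ell}\|\Xi_{j+1}-\Xi_j\|\le C\ell\sqrt\epsilon\le C\epsilon^{2/5}.$$

Markov's inequality thus gives $\mathbb P_\theta(\Omega_t)\ge1/2$.

Within distance $\epsilon^{1/3}$ of $\theta$, the smallest singular value is at least $\sigma/2$. The map $H\mapsto M(H)$ is locally Lipschitz, and its values are nonexpansive in the $G$-norm. Hence, by (8), on $\Omega_t$,

$$\|\Phi_{t+1}\partial v(\Xi_t)-M^{t+1}\partial v(\theta)\|\le C\epsilon^{1/3}(\ell\sigma^{-2}+\sigma^{-3})\le C\epsilon^{2/15}.$$

Condition on $\Xi_0,\dots,\Xi_t$ in $\Omega_t$. By (9) and (10), $\xi_{t+1}$ differs from $\sqrt\epsilon\,\partial v(\Xi_t)W'_{t+1}$ by at most $C\epsilon\sigma^{-3}=o(\sqrt\epsilon)$ in $L^2$. Every linear map $\mathsf L$ satisfies $\mathbb E\|\mathsf LW'_{t+1}\|^2\ge\|\mathsf L\dot\theta\|^2$.

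Together with (18), these estimates give $\mathbb E_\theta\|P_z\Phi_{t+1}\xi_{t+1}\|^2\ge c\epsilon\sigma^{-4}$. Summing over $t<\ell$ completes the proof. ∎

## Appendix D: Proof of Lemma 6

We use the stationary trajectory in forward time. Fix a node $i$, and put

$$\delta(k)=x(k)-\mathbf 1x^\star(\Theta_k),\qquad Q_i=H_i^TH_i,\qquad g(\theta)=H_i^T(H_ix^\star-y_i).$$

Subtracting block $i$ of (3) at times $0$ and $\ell\ge1$ gives

$$g(\Theta_\ell)-g(\Theta_0)=Q_i(0)\delta_i(0)-Q_i(\ell)\delta_i(\ell)+\zeta,\qquad\|\zeta\|_{L^2}\le C\rho\ell\sqrt{\mathcal E_x}. \tag{19}$$

Here $\zeta$ collects the terms in $\alpha$ and $z$. For the former, we used $\alpha(\ell)-\alpha(0)=\frac\rho2\sum_{k=1}^\ell E_o\delta(k)$. For the latter, (11) and Theorem 2 give

$$\|z(k)-z(k-1)\|_{L^2}\le C\big(\sqrt{\mathcal E_x}+\sqrt{\psi_2}\big)\le C\sqrt{\mathcal E_x}.$$

*First bound.* The function $g$ is smooth where $H$ has full rank, and it is linear in $y$. It is not identically zero. To see this, give node $i$ and another node the same nonzero row, with observations $1$ and $-1$. Let the remaining $N-2\ge p$ rows span $\mathbb R^p$ and have zero observations. Then $x^\star=0$ and $g\ne0$. Consequently, $\|\partial g\|\ge c$ on some closed ball $\mathcal B$ of full-rank data.

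Write $\Theta_\ell=\sqrt{1-\nu}\,\Theta_0+\sqrt\nu W$, where $W$ is standard Gaussian and independent of $\Theta_0$. If $\epsilon\ell\le c_2$ for a small constant $c_2$, then $\nu\asymp\epsilon\ell$. Taylor expansion on $\{\Theta_0\in\mathcal B,\ \|W\|\le1\}$ gives

$$\mathbb E\|g(\Theta_\ell)-g(\Theta_0)\|\ge c\sqrt{\epsilon\ell}.$$

By (19) and Cauchy–Schwarz, the same expectation is at most $C(1+\rho\ell)\sqrt{\mathcal E_x}$. Taking $\ell=\lfloor\min\{1/\rho,c_2/\epsilon\}\rfloor$ proves the first bound.

*Second bound.* Let $d=2$ and $\eta^2=\rho+\sqrt\epsilon$. We may assume that $\eta$ is below a small constant, since otherwise Theorem 2 suffices. Choose a node with $N_i\le\lfloor(p+2)/2\rfloor\le p$.

Take a full-rank data point at which the first row of $H_i$ is zero and the corresponding observation is $1$. On a small product neighborhood of this point, $\sigma\ge c$ and the local residual $e_i=H_ix^\star-y_i$ has norm at least $1/2$. Let $\mathcal A$ be the part of this neighborhood where $\lambda_{\min}(Q_i)\le\eta^2$.

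The other $N_i-1<p$ rows of $H_i$ have a common unit normal. The eigenvalue condition holds whenever the component of the first row along this normal is at most $\eta$ in absolute value. Hence $\pi(\mathcal A)\ge c\eta$.

For $\Theta_0\in\mathcal A$, let $a$ be a measurably chosen unit eigenvector of $Q_i(0)$ for its smallest eigenvalue. With $a$ held fixed, the derivative of $a^Tg=(H_ia)^Te_i$ in the unit direction $\dot H_i=e_ia^T/\|e_i\|$ is $\|e_i\|+O(\eta)\ge1/4$. On $\Omega=\{\Theta_0\in\mathcal A,\ \|W_1\|\le1\}$, Taylor expansion therefore yields

$$\mathbb E\big[|a^T(g(\Theta_1)-g(\Theta_0))|;\ \Omega\big]\ge c\sqrt\epsilon\,\pi(\mathcal A).$$

On $\Omega$ we also have $\|Q_i(0)a\|+\|Q_i(1)a\|\le C\eta^2$. By (19) with $\ell=1$ and Cauchy–Schwarz, the same expectation is at most $C\eta^2\sqrt{\pi(\mathcal A)\mathcal E_x}$. Thus

$$\mathcal E_x\ge c\epsilon\,\pi(\mathcal A)\,\eta^{-4}\ge c\epsilon\eta^{-3}.\qquad∎$$
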